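\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\bigtriangleup}

\begin{document}
\title{Exact Hashing of Rational Set Similarities\\ in Dynamic Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A locality sensitive hash (LSH) is exact if any two sets collide with probability equal to their similarity. Bury, Schwiegelshohn and Sorella designed an approximate LSH for sets undergoing insertions and deletions, and remarked that exactness cannot be achieved in this setting. We determine when it can be achieved in sublinear space, for all metric rational set similarities. Space means worst-case memory per set over a universe of $u$ items. The shared random hash function is not charged, and the parameters of the similarity are constants.

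There are four cases. Some similarities, among them Rogers--Tanimoto, need $O(1)$ bits. Others need precisely $\log_2u\pm O(1)$ bits, a third group needs between $\Omega(\log u)$ and $O(\log^2u)$ bits, and the rest need $\Theta(u)$ bits. The Jaccard index $J$ lies on a sharp boundary. For every constant $0<z<1$, collision probability $z+(1-z)J$, as in $b$-bit min-hashing, requires linear space. Once the weight of the intersection in $J$ is lowered from $1$ to any constant $x<1$, an exact LSH exists with $O(\log^2u)$ bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

Systems that search for similar users commonly reduce each user profile to a few fingerprints and compare only users whose fingerprints agree. Min-hashing~\cite{BCFM00} is the standard example. It stores the first item of a profile in a random order of the universe, so that two profiles $A$ and $B$ collide with probability exactly $J(A,B)=|A\cap B|/|A\cup B|$. Charikar~\cite{Cha02} made such an identity the definition of locality sensitive hashing (LSH). The identity makes collision counts unbiased estimates of similarity. It also gives the precise probability with which a filter built from many fingerprints reports a pair.

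A min-hash is easy to update when an item is inserted, but it is lost when the stored item is deleted. Bury, Schwiegelshohn and Sorella~\cite{BSS} introduced LSH for dynamic streams, where both kinds of update occur. They work with the rational set similarities, a family that includes the Jaccard, Hamming, Anderberg and Rogers--Tanimoto indexes. For constant accuracy parameters, their scheme for $J$ keeps $O(\log^2u)$ bits per user, where $u$ is the number of items. It only bounds the collision probabilities of near and far pairs. They explain this weaker guarantee by stating, without proof, that Charikar's condition is unattainable in dynamic streams.

We ask whether the weakening is necessary. For the Jaccard index it is, in a strong sense. For much of the family it is not.

\subsection{Contributions}

Up to scaling and complementation, every nonconstant metric rational set similarity has the form
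\[
S_{x,y,z}(A,B)=\frac{x\,|A\cap B|+y\,|\overline{A\cup B}|+z\,|A\sd B|}{x\,|A\cap B|+y\,|\overline{A\cup B}|+|A\sd B|},
\qquad 0\le y\le x\le1,\quad 0\le z<1,
\]
where $0/0=1$. We count the bits stored per user between updates, in the worst case. The random hash function is shared by all users and is not charged. Section~\ref{sec:prelim} gives the formal model.

\begin{theorem}\label{thm:main}
Fix $x,y,z$ as above, and let $s(u)$ be the least number of bits used by an exact LSH for $S_{x,y,z}$ in dynamic streams.
\begin{enumerate}
\item[(a)] If $y=0$, and in addition $z=0$ or $x=1$, then $s(u)=\Theta(u)$.
\end{enumerate}
For all other parameters the following hold.
\begin{enumerate}
\item[(b)] If $x=y$, then $s(u)=O(1)$.
\item[(c)] If $x>y>0$, then $s(u)=\log_2u\pm O(1)$.
\item[(d)] If $x>y=0$, then $\log_2u-O(1)\le s(u)\le O(\log^2u)$.
\end{enumerate}
The implied constants depend on $x,y,z$.
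\end{theorem}

The following table shows some instances.
\begin{center}
\begin{tabular}{l|c|c}
Similarity & $(x,y,z)$ & Bits per user\\\hline\hline
Jaccard & $(1,0,0)$ & $u$\\
Anderberg & $(1/2,0,0)$ & $u$\\
$(1+\text{Jaccard})/2$, as in one-bit min-hashing & $(1,0,1/2)$ & $\Theta(u)$\\
$(1+\text{Anderberg})/2$ & $(1/2,0,1/2)$ & $O(\log^2u)$\\
Jaccard with weight $0<y<1$ on shared absences & $(1,y,0)$ & $\log_2u\pm O(1)$\\
Rogers--Tanimoto & $(1/2,1/2,0)$ & at most $2$
\end{tabular}
\end{center}

The theorem characterizes both sublinear and constant space. In case (d) we fall short of a tight bound for constant $z$. Our upper bound there remains $O(\log^2u)$ for $z=1/u$, and for that value we prove a matching lower bound.

The first two rows of the table are easy, because disjoint sets must never collide. This obstacle disappears when $z>0$, and the contrast between the next two rows is our main finding. For the lower bound we show that any exact hash for $z+(1-z)J$ must label a set by its first item in some order, and that the labels must change often along this order. For the upper bound we start from a hash that reads a random prefix of the universe. We round it, without bias, to one that can stop at only $O(\log u)$ positions. The rounding produces negative weights, which become valid probabilities after conditioning on the number of items seen.

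Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:counter} proves the upper bounds in (b) and (c), and Section~\ref{sec:prefix} the one in (d). The upper bound in (a) follows by storing the profile.

\section{Preliminaries}\label{sec:prelim}

Profiles are subsets of a universe $U$ of size $u\ge2$. We write $[t]=\{1,\dots,t\}$, and $\log$ is to base $2$. A general rational set similarity has a fourth parameter $z'$, the coefficient of $|A\sd B|$ in the denominator. The metric ones are those with $z'\ge\max(x,y,z)$, and these are the ones with an LSH~\cite{Jan06,Cha02,ChK15}. If $z=z'$ the similarity is constant, so we assume $z<z'=1$.

A \emph{stream} starts from the empty set, and each update inserts an absent item or deletes a present one. An \emph{$s$-bit scheme} is a probability distribution over deterministic automata with at most $2^s$ states. An automaton reads updates and has a hash value attached to each state. The scheme is an \emph{exact LSH} for $S$ if any two streams, with final sets $A$ and $B$, receive the same value with probability $S(A,B)$. We do not charge for the description of the automaton. Exact min-wise independent families have exponential size even without deletions~\cite{BCFM00}.

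Starting from the state reached by inserting all of $U$, and exchanging insertions with deletions, exchanges $x$ and $y$. Hence we may assume $x\ge y$.

There are countably many streams and $S(A,A)=1$. So almost surely the output of an exact LSH is a function $h(A)$ of the final set alone, and we discard the other automata. The \emph{state of $X$} is the state reached by inserting the items of $X$ in a fixed order.

\begin{lemma}\label{lem:period}
If $X$ and $Y$ have the same state, then $h((X\setminus Y)\cup C)=h((Y\setminus X)\cup C)$ for every $C\subseteq U\setminus(X\sd Y)$.
\end{lemma}
\begin{proof}
Continue both streams by deleting $X\cap Y$ and then inserting $C$.
\end{proof}

We abbreviate $S_{x,y,0}$ to $S_{x,y}$, so that $S_{x,y,z}=z+(1-z)S_{x,y}$. For a pair $A,B$ put
\[
i=\frac{|A\cap B|}{u},\qquad o=\frac{|\overline{A\cup B}|}{u},\qquad N=xi+yo,\qquad M=(1-x)i+(1-y)o .
\]
The following \emph{sampling hash} is a form of the geometric repetition used by Chierichetti and Kumar~\cite{ChK15}. Draw independent uniform items $a_1,a_2,\dots$ and independent uniform $\theta_1,\theta_2,\ldots\in[0,1]$. Read the bits $\one[a_t\in A]$ in order. Stop after step $t$ if the bit is $1$ and $\theta_t<x$, or if the bit is $0$ and $\theta_t<y$. Output the string read, which may be infinite. Two distinct sets collide with probability
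\begin{equation}\label{eq:series}
\sum_{k\ge0}NM^k=\frac{N}{1-M}=S_{x,y}(A,B).
\end{equation}
Using a constant hash with probability $z$ gives $S_{x,y,z}$. Thus $u$ bits always suffice.

We will shorten hash values by the usual rehashing step~\cite{Cha02,LiK10}.

\begin{lemma}\label{lem:finger}
Let $0<z<1$ and $b=\lceil\log(1/z)\rceil$. Suppose that a random function of the form $g(A)=(t(A),A\cap U_{t(A)})$, where the sets $U_t$ do not depend on $A$, has collision probability $S_{x,y}$. Draw independent uniform vectors $\xi_e,\zeta_t\in\mathbb F_2^b$. With probability $(1-z)/(1-2^{-b})$ use the hash
\[
A\mapsto\zeta_{t(A)}+\sum_{e\in A\cap U_{t(A)}}\xi_e,
\]
and otherwise use a constant hash. The resulting collision probability is $S_{x,y,z}$.
\end{lemma}
\begin{proof}
If $g(A)=g(B)$, the two vectors agree. Otherwise their difference is uniform in $\mathbb F_2^b$. So $A$ and $B$ are separated with probability $(1-z)(1-S_{x,y}(A,B))$.
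\end{proof}

\section{Related Work}\label{sec:related}

\subsection*{Exact Locality Sensitive Hashing}
Charikar~\cite{Cha02} and Chierichetti and Kumar~\cite{ChK15} study which similarities have an exact LSH when the whole set is available. Broder and Mitzenmacher~\cite{BM01} show that a sampling scheme with collision probability $J$ yields a min-wise independent family. The first step in the proof of Theorem~\ref{thm:linear} is a version of their result for arbitrary hash values. We need a further step because for $z>0$ many items may share a value. Bit sampling~\cite{InM98} is an exact LSH for the Hamming similarity that trivially supports deletions.

\subsection*{Sketching under Deletions}
The closest work is that of Bury et al.~\cite{BSS}. Our scheme in Section~\ref{sec:prefix} shares with theirs, and with $\ell_0$ sketches, the use of logarithmically many sampling levels. Their scheme has short seeds and constant update time, which we do not claim for ours. Later work estimates similarities under deletions~\cite{JWTG19}, or maintains true min-hashes with the help of queries that retrieve the current set~\cite{CGPS25}.

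Jowhari et al.~\cite{JST11} and Kapralov et al.~\cite{KNPWWY17} prove tight space bounds for returning an element of a dynamic set. These do not settle our question, since a hash value need not name an element. Extracting invariances from equal states, as in Lemma~\ref{lem:period}, is standard in reductions from streaming to linear sketching~\cite{LNW14,KP20}. On streams with $0/1$ frequencies, however, general algorithms can be exponentially more efficient than linear sketches~\cite{KP20}. Our lower bounds therefore treat arbitrary automata directly. We are not aware of an earlier classification of exact LSH under deletions.

\section{Lower bounds for exact hashing}\label{sec:lower}

We begin with the similarities for which no substantial compression is possible.

\begin{theorem}\label{thm:linear}
An exact LSH for $S_{x,0,0}$ uses at least $u$ bits. An exact LSH for $S_{1,0,z}=z+(1-z)J$ uses at least $(1-z)\lfloor u/2\rfloor$ bits.
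\end{theorem}
\begin{proof}
For $S_{x,0,0}$, almost surely no two distinct disjoint sets collide. By Lemma~\ref{lem:period} with $C=\emptyset$, all $2^u$ sets have different states.

Now consider $S_{1,0,z}$ and put $c=1-z$. The distance $D=c(1-J)$ satisfies $D(A,B)=D(A,A\cup B)+D(B,A\cup B)$. Hence the inequality
\[
\one[h(A)\ne h(B)]\le\one[h(A)\ne h(A\cup B)]+\one[h(B)\ne h(A\cup B)]
\]
is an equality in expectation, and so almost surely. In particular its right side is never $2$. Almost surely, then, $h(A\cup B)\in\{h(A),h(B)\}$ for all $A,B$.

For such an $h$, every nonempty $V\subseteq U$ contains an item $e$ such that $h(A)=h(V)$ whenever $e\in A\subseteq V$. Otherwise $V$ would be a union of sets whose values all differ from $h(V)$. Removing such items one at a time from $U$ gives an order $e_1,\dots,e_u$ and values $v_1,\dots,v_u$ with
\[
h(A)=v_p\quad\text{whenever $e_p$ is the first item of $A$.}
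\]
Fix one such order for each $h$, and let $c(p,q)=\Prob[v_p\ne v_q]$ for $p<q$. We claim that $c(p,q)=c$ always.

Let $j,k\ge1$ with $j+k\le u$, and consider all disjoint pairs $(A,B)$ with $|A|=j$ and $|B|=k$. We can have $h(A)\ne h(A\cup B)$ only if the first item of $A\cup B$ lies in $B$. In any order, this holds for a fraction $k/(j+k)$ of the pairs. For $p<q$, the number of pairs in which $B$ starts at $e_p$ and $A$ starts at $e_q$ is $\binom{u-q}{j-1}\binom{u-p-j}{k-1}$. Since $D(A,A\cup B)=ck/(j+k)$, counting the expected number of pairs with $h(A)\ne h(A\cup B)$ in two ways gives
\begin{equation}\label{eq:triangular}
\sum_{p<q}\bigl(c(p,q)-c\bigr)\binom{u-q}{j-1}\binom{u-p-j}{k-1}=0 .
\end{equation}
Suppose that $c(p_0,q_0)\neq c$, with $p_0+q_0$ minimal. Take $j=u-q_0+1$ and $k=q_0-p_0$. The product of binomials vanishes unless $q\le q_0$ and $p\le p_0$, and it equals $1$ at $(p_0,q_0)$. Exactly one term of~\eqref{eq:triangular} is then nonzero, a contradiction. This proves the claim.

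By the claim, for some $h$ the set $I=\{j\le u/2: v_{2j-1}\ne v_{2j}\}$ has size at least $c\lfloor u/2\rfloor$. Let $X\ne Y$ be subsets of $\{e_{2j-1}:j\in I\}$. Let $e_{2j-1}$ be the first item of $X\sd Y$, and say that it lies in $X$. For $C=\{e_{2j}\}$,
\[
h((X\setminus Y)\cup C)=v_{2j-1}\ne v_{2j}=h((Y\setminus X)\cup C).
\]
By Lemma~\ref{lem:period}, the automaton has at least $2^{|I|}$ states.
\end{proof}

Next we show that any asymmetry between present and absent items costs as much as a counter. An automaton with few states ignores some large set entirely. We detect this with a high-order difference, whose mean square is exponentially smaller at large sets than at the empty set.

\begin{theorem}\label{thm:log}
For fixed $x>y$ and $z<1$, an exact LSH for $S_{x,y,z}$ uses at least $\log u-O(1)$ bits.
\end{theorem}
\begin{proof}
We may assume that $u$ is large. Fix $R\subseteq U$ of size $k=\lfloor u/2\rfloor$. For $A\subseteq U\setminus R$ define
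\[
\Phi_h(A)=\sum_v\Bigl(\sum_{P\subseteq R}(-1)^{|P|}\one[h(A\cup P)=v]\Bigr)^2,
\]
where $v$ ranges over the hash values. Exactness determines its expectation:
\[
\E\,\Phi_h(A)=-\sum_{P,Q\subseteq R}(-1)^{|P|+|Q|}\bigl(1-S_{x,y,z}(A\cup P,A\cup Q)\bigr).
\]
Put $L(A)=y(u-k)+(x-y)|A|$. For $P\ne Q$ the last factor equals
\[
(1-z)\,|P\sd Q|\int_0^\infty e^{-t\,(L(A)+x|P\cap Q|+y|R\setminus(P\cup Q)|+|P\sd Q|)}\,dt .
\]
Factoring over the items of $R$ gives
\[
\sum_{P,Q\subseteq R}(-1)^{|P|+|Q|}e^{-t(x|P\cap Q|+y|R\setminus(P\cup Q)|)}w^{|P\sd Q|}=(e^{-xt}+e^{-yt}-2w)^k .
\]
We apply $w\,\partial/\partial w$ and set $w=e^{-t}$. With $g(t)=e^{-xt}+e^{-yt}-2e^{-t}$, this yields
\[
\E\,\Phi_h(A)=2k(1-z)\,V(A),\qquad V(A)=\int_0^\infty e^{-(L(A)+1)t}g(t)^{k-1}\,dt .
\]

Since $y<1$, we have $0<g(t)\le2t$ for $t>0$. Integrating over $[1,2]$ shows that $V(\emptyset)\ge e^{-Cu}$ for a constant $C$. Choose a constant $\tau\in(0,1/2)$ with $(2\tau)^{k-1}\le e^{-(C+1)u}$. If $|A|\ge u/4$, splitting the integral at $\tau$ gives
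\begin{equation}\label{eq:decay}
V(A)\le(2\tau)^{k-1}+e^{-(x-y)\tau u/4}\,V(\emptyset)\le2e^{-cu}\,V(\emptyset)
\end{equation}
for a constant $c>0$.

Call $Z$ \emph{invisible} if $h(Z\cup P)=h(P)$ for all $P\subseteq U\setminus Z$. A disjoint union of invisible sets is invisible. Any list of $2^s$ items has two initial segments with the same state, counting the empty segment. By Lemma~\ref{lem:period} their difference is a nonempty invisible set. Collecting such sets greedily, we find an invisible $Z\subseteq U\setminus R$ that omits fewer than $2^s$ items of $U\setminus R$. It satisfies $\Phi_h(Z)=\Phi_h(\emptyset)$.

Fix $\eta\in(0,1/4)$ with $\eta\ln(e/\eta)\le c/2$, and suppose that $2^s\le\eta u$. Let $\mathcal Z$ be the family of subsets of $U\setminus R$ that omit at most $\eta u$ of its items. This family does not depend on $h$. It has at most $(e/\eta)^{\eta u}\le e^{cu/2}$ members, each of size at least $u/4$. For every $h$ we have $\Phi_h(\emptyset)\le\sum_{A\in\mathcal Z}\Phi_h(A)$. Taking expectations and using~\eqref{eq:decay} gives $1\le2e^{-cu/2}$, which is false for large $u$. Hence $2^s>\eta u$.
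\end{proof}

When $y=0$ and $z$ is small, the standard augmented indexing argument with geometrically growing blocks (see~\cite{JST11}) gives more.

\begin{proposition}\label{prop:smallz}
Let $x>0$, $m=\lfloor\sqrt u\rfloor$ and $L=\lfloor\frac12\log u\rfloor$. An exact LSH for $S_{x,0,z}$ uses at least $L\bigl(\frac x2\log\frac1{z+1/m}-1\bigr)$ bits. For fixed $x$ and $z=1/u$ this is $\Omega(\log^2u)$.
\end{proposition}
\begin{proof}
Take disjoint blocks $B_{j,a}$ of size $2^j$, for $0\le j<L$ and $a\in[m]$. Let $X_0,\dots,X_{L-1}$ be independent and uniform in $[m]$. Put $A_j=\bigcup_{l\le j}B_{l,X_l}$, and let $\sigma$ be the state of $A_{L-1}$ in the random automaton $\mathcal A$. By deleting blocks, we can compute $h(A_j)$ from $(\sigma,\mathcal A,X_{>j})$.

The test $h(A_j)=h(B_{j,a})$ succeeds with probability at least $x/(1+x)\ge x/2$ for $a=X_j$. It succeeds with probability at most $z+1/m$ for an independent uniform $a$. Data processing for relative entropy gives $I(X_j;\sigma\mid\mathcal A,X_{>j})\ge\frac x2\log\frac1{z+1/m}-1$. By the chain rule, these mutual informations sum to at most $s$.
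\end{proof}

\section{Exact hashing with at most one counter}\label{sec:counter}

In this section we prove the upper bounds in cases (b) and (c).

\begin{theorem}\label{thm:counter}
Fix $x,y,z$. If $x=y$ and $y+z>0$, then $S_{x,y,z}$ has an exact LSH with $O(1)$ bits. If $x>y>0$, it has one with $\log u+O(1)$ bits.
\end{theorem}

For $x=y=1$ the sampling hash reads one bit, so assume $y<1$. We first remove the case $z=0$.

\begin{lemma}\label{lem:zero}
Let $0<y<1$. An exact LSH for $S_{x,y,y}$ with $s$ bits yields one for $S_{x,y,0}$ with $s+1$ bits.
\end{lemma}
\begin{proof}
Run the given hash $h$, and store the membership bit of a uniform item $a$. If $a\notin A$, output $(0,h(A))$. If $a\in A$, use a shared coin to output $(1,h(A))$ with probability $(1-x)/(1-y)$, and a fixed new symbol otherwise. With $S=S_{x,y}$, the collision probability is
\[
o\,(y+(1-y)S)+i\,(x+(1-x)S)=N+MS=S.\qedhere
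\]
\end{proof}

If $x=y$, the stopping time of the sampling hash does not depend on the input. That hash is then equivalent to $A\mapsto A\cap U_1$ for a single random set $U_1$. For $z>0$, Lemma~\ref{lem:finger} gives an exact LSH that stores only a vector of $\lceil\log(1/z)\rceil$ bits. Together with Lemma~\ref{lem:zero}, this proves the first statement of Theorem~\ref{thm:counter}. For Rogers--Tanimoto it uses two bits.

From now on let $x>y>0$ and $z>0$. We will truncate the sampling hash after a bounded number of steps and repair the error with two-valued hashes. The repair is found by manipulating power series with nonnegative coefficients.

\subsection{Cuts with One Counter}

A \emph{cut} is a function $\chi:2^U\to\{0,1\}$. We only use cuts that can be maintained with one counter in $\{0,\dots,u\}$ and a number of further bits bounded in terms of $x,y,z$. A function $K(A,B)$ has \emph{cost at most $w$} if $K(A,B)=\int\chi(A)\chi(B)\,d\mu(\chi)$ for a nonnegative measure $\mu$ on such cuts, of total mass at most $w$. Cost bounds add when functions are added.

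For power series we write $P\succeq P'$ if all coefficients of $P-P'$ are nonnegative. For $P\succeq0$, we write $|P|$ for the sum of its coefficients.

\begin{lemma}\label{lem:cuts}
Let $\eta=1/(2^b-1)$ for a constant integer $b\ge1$. A series $Q(i,o)\succeq0$ has cost at most $|Q|$. For a series $P(i,o,H)\succeq0$, the function
\[
P(i,o,i+o)+\eta\,P(i,o,1)
\]
has cost at most $4|P|/\eta$.
\end{lemma}
\begin{proof}
It suffices to treat monomials. For $i^jo^l$, draw $j+l$ independent uniform items. Let $\chi(A)=1$ if the first $j$ are in $A$ and the others are not. Either these requirements are contradictory and $\chi=0$, or we maintain $\chi$ by counting the items that violate them. Clearly $\E\,\chi(A)\chi(B)=i^jo^l$.

For $i^jo^lH^m$, draw $m$ more items. Require in addition that a uniformly random affine map $\mathbb F_2^m\to\mathbb F_2^b$ vanishes on their membership bits. This takes $b$ more bits of memory. The bit strings of $A$ and $B$ agree with probability $(i+o)^m$, so
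\[
\E\,\chi(A)\chi(B)=i^jo^l\bigl((2^{-b}-4^{-b})(i+o)^m+4^{-b}\bigr)=\frac{\eta}{(1+\eta)^2}\,i^jo^l\bigl((i+o)^m+\eta\bigr).
\]
Finally, $(1+\eta)^2\le4$.
\end{proof}

The term $\eta P(i,o,1)$ comes from false collisions and has to be absorbed. Define
\[
\widetilde M=(1-x)H+(x-y)o,\qquad \Gamma=\frac1{x-(x-y)o},\qquad W=\frac1{1-(1-y)o}.
\]
At $H=i+o$ we have $\widetilde M=M$, and at $H=1$ we have $\sum_k\widetilde M^k=\Gamma$. Moreover $|\widetilde M|=1-y$ and $|\Gamma|=|W|=1/y$. Since $(x-y)/x\le1-y$, we also have $0\preceq\Gamma\preceq W/x$.

\begin{lemma}\label{lem:reserve}
There is a constant $\kappa>0$ such that $S_{x,y}-\kappa N\Gamma$ has cost $O(1)$.
\end{lemma}
\begin{proof}
Choose $\eta=1/(2^b-1)$ with $\varepsilon:=2\eta/x\le y$, and put
\[
F=\frac{N}{1+\varepsilon-\varepsilon(1-x)\,iW}.
\]
Since $|\varepsilon(1-x)iW|\le1$, expansion as a geometric series shows that $|F|<\infty$ and $F\succeq N/2$. The identity $(1-M)W=1-(1-x)iW$ gives $N=F+\varepsilon(1-M)FW$. Dividing by $1-M$, we get
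\[
S_{x,y}-\frac\eta2N\Gamma=\Bigl[\frac{F}{1-M}+\eta F\Gamma\Bigr]+\Bigl[\varepsilon FW-\eta F\Gamma-\frac\eta2N\Gamma\Bigr].
\]
The first bracket has constant cost by Lemma~\ref{lem:cuts} with $P=F/(1-\widetilde M)$. The second has nonnegative coefficients, because $\varepsilon W\succeq2\eta\Gamma$ and $F\succeq N/2$. Their sum is finite, so it also has constant cost. Take $\kappa=\eta/2$.
\end{proof}

\subsection{Repairing the Truncation}

\begin{proof}[Proof of Theorem~\ref{thm:counter} for $x>y>0$]
By Lemma~\ref{lem:zero} we may assume $z>0$. Write $S=S_{x,y}$. The sampling hash truncated after $m$ steps needs $m$ bits and has collision probability $S_m=\sum_{k<m}NM^k+M^m$. Let $n$ be a constant to be fixed later, and draw $m\in\{0,\dots,n\}$ with
\[
\pi_k:=\Prob[m\le k]=\min\{1,(1-y)^{n-k}\}.
\]
By~\eqref{eq:series},
\[
S-\E S_m=T-\pi_0,\qquad\text{where}\quad T=\sum_{k\ge0}\rho_kM^k,\quad\rho_k=\pi_kN-(\pi_{k+1}-\pi_k)M.
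\]
We have $0\le\pi_{k+1}-\pi_k\le\frac{y}{1-y}\pi_k$ and $M\preceq\frac{1-y}{y}N$. Hence $0\preceq\rho_k\preceq\pi_kN$. The series $P=\sum_k\rho_k\widetilde M^k\succeq0$ therefore satisfies
\[
P(i,o,i+o)=T,\qquad P(i,o,1)\preceq N\Gamma,\qquad|P|\le2(n+1/y)(1-y)^n .
\]

For $\lambda\in(0,1)$, put $K=\lambda S+(1-\lambda)T$ and choose $\eta=1/(2^b-1)\le\lambda\kappa$. Then
\[
K=\lambda\bigl[S-\kappa N\Gamma\bigr]+(1-\lambda)\bigl[T+\eta P(i,o,1)\bigr]+\bigl[\lambda\kappa N\Gamma-(1-\lambda)\eta P(i,o,1)\bigr].
\]
The last bracket has nonnegative coefficients. By Lemmas~\ref{lem:cuts} and~\ref{lem:reserve}, $K$ has cost at most $C\lambda+4|P|/\eta$, where $C$ depends only on $x$ and $y$. We fix first $\lambda$, then $\eta$, then $n$, so that this is at most $z$. Let $\mu$ be a measure of mass at most $z$ that represents $K$.

We have $S=(1-\lambda)(\E S_m-\pi_0)+K$ and $S(A,A)=S_m(A,A)=1$. So $K(A,A)$ does not depend on $A$, and
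\begin{align*}
1-S(A,B)&=(1-\lambda)\bigl(1-\E S_m(A,B)\bigr)+\tfrac12\bigl(K(A,A)+K(B,B)-2K(A,B)\bigr)\\
&=(1-\lambda)\bigl(1-\E S_m(A,B)\bigr)+\tfrac12\int\one[\chi(A)\ne\chi(B)]\,d\mu(\chi).
\end{align*}
Our scheme uses the randomly truncated sampling hash with probability $(1-z)(1-\lambda)$. It uses a cut as the hash according to the measure $(1-z)\mu/2$. These masses total at most $1$, and with the remaining probability it uses a constant hash. It separates $A$ and $B$ with probability exactly $(1-z)(1-S(A,B))$. In every case it stores at most $\log u+O(1)$ bits.
\end{proof}

\section{An exact LSH arbitrarily close to the Jaccard index}\label{sec:prefix}

We turn to $y=0$. Here the similarity is a function of the Jaccard index, namely
\[
S_{x,0,z}=z+(1-z)\,\frac{xJ}{1-(1-x)J}.
\]
Theorem~\ref{thm:linear} requires linear space when $z=0$ or $x=1$. The next theorem shows that these are the only obstacles.

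\begin{theorem}\label{thm:prefix}
For all $0<x<1$ and $0<z<1$, the similarity $S_{x,0,z}$ has an exact LSH with
\[
O\Bigl(\frac{1}{1-x}\,\log u\,\log\frac uz\Bigr)
\]
bits. The implied constant is absolute.
\end{theorem}

There are three steps. We describe hashes that read a prefix of a random order by means of matrices, on which the collision probability depends linearly. We then write the matrix for $S_{x,0}$ as an average of matrices with few nonzero columns. Finally we maintain one counter per nonzero column.

\subsection{Collision Probabilities}

Order $U$ uniformly at random, and let $U_t$ consist of the first $t$ items. For $A\ne B$ and $p\le t$, let $\Psi_{p,t}(A,B)$ be the probability that the first item of $A\cap B$ is at position $p$ and that $U_t$ avoids $A\sd B$.

A \emph{schedule} is a matrix $(G(r,t))_{r,t\in[u]}$ such that
\[
G(r,t)\ge0,\qquad\sum_tG(r,t)=r,\qquad G(r,t)=G(t,t)\ \text{ for }r\ge t .
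\]
Its \emph{checkpoints} are the indexes $t$ of its nonzero columns. Its \emph{weights} are $w(p,t)=G(p,t)-G(p-1,t)$, where $G(0,t)=0$. They vanish for $t<p$ and satisfy $\sum_tw(p,t)=1$.

If all weights were nonnegative, a set whose first item is at position $p$ could stop reading at position $t$ with probability $w(p,t)$. The point of the next lemma is that negative weights are allowed as well. The proof conditions on a count, as in Rao--Blackwellization and in the coin simulation algorithms of Nacu and Peres~\cite{NP05}.

\begin{lemma}\label{lem:rule}
For every schedule there is a randomized rule that assigns to each nonempty $A$ a checkpoint $t(A)$, using only shared randomness and the counts $|A\cap U_t|$ at checkpoints. With $t(\emptyset)=0$, the function $g(A)=(t(A),A\cap U_{t(A)})$ satisfies, for all $A\ne B$,
\begin{equation}\label{eq:linear}
\Prob[g(A)=g(B)]=\sum_{p\le t}w(p,t)\,\Psi_{p,t}(A,B).
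\end{equation}
\end{lemma}
\begin{proof}
For $1\le k\le t$, let $\mathbf p$ be the minimum of a uniform $k$-subset of $[t]$. Define
\[
\alpha(t,k)=\E\,w(\mathbf p,t),\qquad\beta(t,k)=\sum_{t'>t}\E\,w(\mathbf p,t'),
\]
and set $\alpha(t,0)=0$ and $\beta(t,0)=1$. The mass function of $\mathbf p$ is $f(p)=\binom{t-p}{k-1}/\binom tk$ on $[t]$ and zero afterwards. It is nonincreasing, so summation by parts gives
\[
\E\,w(\mathbf p,t')=\sum_{r}G(r,t')\bigl(f(r)-f(r+1)\bigr)\ge0\qquad\text{for every }t'.
\]
Hence $\alpha$ and $\beta$ are nonnegative.

Draw shared independent uniform $\theta_t\in[0,1]$. The rule stops at the first $t$ for which
\begin{equation}\label{eq:stop}
\theta_t<\frac{\alpha(t,k)}{\alpha(t,k)+\beta(t,k)},\qquad k=|A\cap U_t|,
\end{equation}
where the ratio is $0$ if its denominator vanishes. Away from checkpoints $\alpha$ is zero, so the rule need not inspect those positions.

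Suppose that the positions of $A$ within $[t]$ form a uniform $k$-subset. We claim that the rule stops at $t$ with probability $\alpha(t,k)$ and continues beyond $t$ with probability $\beta(t,k)$. This is clear for $k=0$, which includes $t=0$. For $k\ge1$ we use induction on $t$. Condition on the number $k'$ of positions in $[t-1]$. These positions form a uniform $k'$-subset, so the rule reaches $t$ with conditional probability
\[
\beta(t-1,k')=\E\Bigl[\,\sum_{t'\ge t}w(\mathbf p,t')\Bigm|k'\Bigr].
\]
For $k'\ge1$ this equality is the definition of $\beta$. For $k'=0$ we have $\mathbf p=t$, and both sides equal $1$. Averaging over $k'$ shows that the rule reaches $t$ with probability $\alpha(t,k)+\beta(t,k)$, and~\eqref{eq:stop} gives the claim. As $\beta(u,k)=0$ for $k\ge1$, every nonempty set stops almost surely.

Two distinct sets collide precisely when, for some $t$, the prefix $U_t$ avoids $A\sd B$ and the rule stops at $t$ on their common pattern. Condition on $U_t$ avoiding $A\sd B$ and containing $k$ items of $A\cap B$. The pattern is then uniform. So the rule stops at $t$ with probability $\E\,w(\mathbf p,t)$ if $k\ge1$, and never if $k=0$. Summing over $k$ and $t$ proves~\eqref{eq:linear}.
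\end{proof}

We now exhibit a schedule for $S_{x,0}$. Let $X_{(1)}<\dots<X_{(u)}$ be the order statistics of $u$ independent exponential variables of rate $1$. Put
\[
\varphi(p)=\max\{t:X_{(t)}\le X_{(p)}/x\},\qquad Q(p,t)=\Prob[\varphi(p)=t],\qquad G^*(r,t)=\sum_{p\le r}Q(p,t).
\]
Then $G^*$ is a schedule with weights $Q$. Define
\[
m_t=\sum_pQ(p,t),\qquad\Delta_r=r-\sum_{t\le r}m_t=\sum_{p\le r<t}Q(p,t).
\]
The quantity $\Delta_r$ is the weight that has started by position $r$ and has not yet stopped. It provides the room needed for rounding, and it would vanish for $x=1$.

\begin{lemma}\label{lem:target}
For $A\ne B$ we have $\sum_{p\le t}Q(p,t)\Psi_{p,t}(A,B)=S_{x,0}(A,B)$. For $1\le r<u$ we have
\[
\Delta_r\ge(1-x)\,\frac{r(u-r)}{u+1}.
\]
\end{lemma}
\begin{proof}
Give each item an independent exponential clock, and order the items by their clocks. This order is uniform and independent of the order statistics. The sum is therefore the probability that $A\cap B$ has a first clock $X$ and that all clocks of $A\sd B$ exceed $X/x$. It is zero if $A\cap B=\emptyset$, and otherwise equals
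\[
\E\,e^{-|A\sd B|X/x}=\frac{|A\cap B|}{|A\cap B|+|A\sd B|/x}=S_{x,0}(A,B).
\]

Next, $\Delta_r$ is the expected number of $p\le r$ with $X_{(p)}\ge xX_{(r+1)}$. Given $X_{(r+1)}=v$, the $r$ smaller clocks are distributed as independent exponentials conditioned on $[0,v]$. Each exceeds $xv$ with probability
\[
\frac{e^{-xv}-e^{-v}}{1-e^{-v}}\ge\frac{(1-x)v\,e^{-v}}{v}=(1-x)e^{-v}.
\]
Finally, $e^{-X_{(r+1)}}$ is the $(u-r)$th smallest of $u$ independent uniform variables, so its mean is $(u-r)/(u+1)$.
\end{proof}

\subsection{Rounding to Few Checkpoints}

\begin{lemma}\label{lem:round}
There is a random schedule $G$ with $\E\,G=G^*$ that always has $O(\log u/(1-x))$ checkpoints.
\end{lemma}
\begin{proof}
We partition $[u]$ into blocks $(a,a']$, starting with $a=0$. Given $a<u$, let $a'\in(a,u]$ be the largest index with
\begin{equation}\label{eq:block}
\sum_{t=a+1}^{a'}(1+m_t)\le\Delta_a .
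\end{equation}
If there is none, let $a'=a+1$ and call the block \emph{forced}.

\medskip\noindent\emph{The number of blocks.} For $1\le r<u$ put $c_r=(1+m_{r+1})/\Delta_r$. Consider a block other than the first and the last. If it is forced, then $c_a>1$. Otherwise maximality gives $\sum_{r=a}^{a'}(1+m_{r+1})>\Delta_a$, while~\eqref{eq:block} gives $\Delta_r\le\Delta_a+(a'-a)\le2\Delta_a$ for $a\le r\le a'$. In both cases $\sum_{r=a}^{a'}c_r>1/2$. Each $r$ occurs in at most two of these sums, so there are at most $2+4\sum_rc_r$ blocks.

We have $1+m_{r+1}=2+\Delta_r-\Delta_{r+1}$. We apply $1-v\le-\ln v$ for $r<u-1$, and use $\Delta_u=0$ and $\Delta_1\le1$, to obtain
\[
\sum_{r=1}^{u-1}c_r=\sum_{r=1}^{u-1}\Bigl(\frac2{\Delta_r}+1-\frac{\Delta_{r+1}}{\Delta_r}\Bigr)\le\sum_{r=1}^{u-1}\frac2{\Delta_r}+1+\ln\frac{\Delta_1}{\Delta_{u-1}}\le1+\sum_{r=1}^{u-1}\frac3{\Delta_r}.
\]
By Lemma~\ref{lem:target} this is $O(\log u/(1-x))$.

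\medskip\noindent\emph{The schedule.} For a block $(a,a']$, split the pairs $p\le t$ with $p\le a'$ and $t>a$ into three classes:
\[
(1)\ \ a<t\le a',\qquad\qquad(2)\ \ a<p\le a'<t,\qquad\qquad(3)\ \ p\le a\ \text{ and }\ t>a'.
\]
Let $\mu_j$ be the total $Q$-weight of class $j$. Draw a pair $(p_j,t_j)$ from class $j$ with probability proportional to $Q$, independently for all classes and blocks. Write $\delta_t$ for the $t$th unit vector. Let $Y$ be the sum of the vectors $\mu_1\delta_{t_1}$ of all earlier blocks. Its entries sum to $a-\Delta_a$. For $r\in(a,a']$ define
\begin{align}
G(r,\cdot)&=Y+\mu_1\one[p_1\le r]\,\delta_{t_1}+\mu_2\one[p_2\le r]\,\delta_{t_2}+\omega_r\,\delta_{t_3},\label{eq:row}\\
\omega_r&=r-a+\Delta_a-\mu_1\one[p_1\le r]-\mu_2\one[p_2\le r].\nonumber
\end{align}
Terms belonging to a class of weight zero are omitted. Each block contributes at most three checkpoints.

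\medskip\noindent\emph{Correctness.} The expectations of the first three terms of~\eqref{eq:row} are the contributions to $G^*(r,\cdot)$ of the pairs with $t\le a$, of class 1, and of class 2. What remains of $G^*(r,\cdot)$ is the contribution of class 3, of total weight $\mu_3$. Since $G^*(r,\cdot)$ sums to $r$, we get $\E\,\omega_r=\mu_3$. As $\omega_r$ is independent of $t_3$, it follows that $\E\,G=G^*$.

Next we check that $\omega_r\ge0$. In a forced block $r=a'$ and both indicators equal $1$, so $\omega_r$ is the constant $\mu_3$. In any other block, $\mu_1=\sum_{a<t\le a'}m_t$ and $\mu_2\le a'-a$, so $\mu_1+\mu_2\le\Delta_a$ by~\eqref{eq:block}. Thus $G\ge0$. In particular $\mu_3=0$ implies $\omega_r=0$, so omitting that term loses nothing, and row $r$ always sums to $r$.

Finally, let $t\in(a,a']$ and $r\ge t$. Since $p_1\le t_1$ and $t_2,t_3>a'$, we have $G(r,t)=\mu_1\one[t_1=t]$, with $\mu_1$ and $t_1$ taken from the block of $t$. This holds whether $r$ lies in that block or a later one. Hence $G(r,t)=G(t,t)$, and $G$ is a schedule.
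\end{proof}

\subsection{Streaming Implementation}

Algorithm~\ref{alg:prefix} combines the rounded schedule with the fingerprints of Lemma~\ref{lem:finger}.

\begin{algorithm}[h]
\caption{Exact LSH for $S_{x,0,z}$}\label{alg:prefix}
\begin{algorithmic}[1]
\STATE \textbf{Shared:} a schedule from Lemma~\ref{lem:round} with checkpoint set $\Theta$, a uniform order of $U$, the numbers $\theta_t$, and the vectors $\xi_e,\zeta_t\in\mathbb F_2^b$ and the coin of Lemma~\ref{lem:finger}, all independent.
\STATE \textbf{Per user:} a counter $k_t=0$ and a vector $f_t=0\in\mathbb F_2^b$ for each $t\in\Theta$.
\STATE \textbf{On update} $(e,v)$ with $v=\pm1$: for each $t\in\Theta$ with $e\in U_t$, add $v$ to $k_t$ and $\xi_e$ to $f_t$.
\STATE \textbf{On query:} if the coin selects the constant hash, return $0$. Otherwise return $\zeta_t+f_t$ for the first $t\in\Theta$ at which~\eqref{eq:stop} holds with $k=k_t$, or $\zeta_0$ if there is none.
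\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:prefix}]
The right side of~\eqref{eq:linear} is linear in the schedule. By Lemmas~\ref{lem:round} and~\ref{lem:target}, the function $g$ of Lemma~\ref{lem:rule} therefore has collision probability $S_{x,0}$ after averaging over $G$. Algorithm~\ref{alg:prefix} maintains $k_t=|A\cap U_t|$ and $f_t=\sum_{e\in A\cap U_t}\xi_e$. So it outputs the hash that Lemma~\ref{lem:finger} derives from $g$, whose collision probability is $S_{x,0,z}$. There are always $O(\log u/(1-x))$ checkpoints, and each takes $\lceil\log(u+1)\rceil+\lceil\log(1/z)\rceil$ bits.
\end{proof}

\begin{remark}
For fixed $0<x<1$ and $z=1/u$, Theorem~\ref{thm:prefix} and Proposition~\ref{prop:smallz} show that the optimal space is $\Theta(\log^2u)$. Lowering $z$ from $1/u$ to $0$ raises it to $u$.
\end{remark}

\section{Conclusion}

With shared randomness uncharged, a fixed metric rational set similarity can be hashed exactly under deletions in $O(\log^2u)$ bits, unless it belongs to one of two families. Up to complementation, these are the similarities $S_{x,0,0}$, which vanish on distinct disjoint sets, and the nonconstant similarities $z+(1-z)J$. Both families require linear space. Relaxing exactness, as in~\cite{BSS}, is thus unavoidable for the Jaccard and Anderberg indexes, but not for similarities arbitrarily close to them.

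We leave open whether $\log^2u$ bits are necessary in case (d) of Theorem~\ref{thm:main} when $z$ is constant, and whether the factor $1/(1-x)$ in Theorem~\ref{thm:prefix} is optimal. We also do not know the corresponding classification for the root similarities considered in~\cite{ChK15,BSS}.

\end{document}
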